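\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\sS{{\mathsf S}}
\def\sA{{\mathsf A}}
\def\sY{{\mathsf Y}}
\def\sT{{\mathsf T}}
\def\sE{{\mathsf E}}
\def\sU{{\mathsf U}}
\def\sR{{\mathsf R}}
\def\cP{{\mathcal P}}
\def\cK{{\mathcal K}}
\def\cF{{\mathcal F}}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Per{\operatorname{Per}}
\def\bmu{{\boldsymbol \mu}}

\begin{document}

\title{Finite-State Partially Observed Risk-Sensitive Mean Field Games over Long Horizons: The Nash Gap of Periodic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

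\begin{abstract}
We study finite partially observed mean-field games with undiscounted exponential costs, when the horizon is at least proportional to the number $N$ of agents. The transition probabilities are positive and smooth in the mean-field term. The population uses a periodic policy, while a deviating agent may use its entire history. When the chain recurrent set of the mean-field dynamics is hyperbolic, with finitely many aperiodic classes, we compute the limits of the cost of the policy and of the cost of a best response, and hence the limit of the Nash gap. The answer involves the pressure and the quasipotential of every class, including unstable classes and classes that the mean-field flow never approaches. This changes the equilibrium condition: the policy is asymptotically Nash if and only if it is optimal against a mixture of the \emph{dominant} classes. A linearly stable stationary mean-field equilibrium that attracts the initial distribution remains asymptotically Nash up to an explicit critical multiple of $N$, and can fail beyond it. Without hyperbolicity, we show that a stationary mean-field equilibrium is asymptotically Nash in the long run, for all costs that support it, if and only if the mean-field dynamics is uniquely ergodic.
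\end{abstract}

\noindent\textbf{Keywords:} Mean field games, partial observation, risk-sensitive cost, topological pressure.

\section{Introduction}\label{sec1}

Mean-field game theory, which originated in \cite{HuMaCa06,LaLi07}, constructs approximate Nash equilibria of large games by means of the Nash certainty equivalence (NCE) principle. Each agent replaces the random empirical distribution of the population by its deterministic limit and responds optimally to that limit. The justification is the law of large numbers: the population is unlikely to do anything else.

In this paper, we ask whether this principle holds for risk-sensitive agents over long horizons. An exponential cost is used precisely because unlikely events matter, and its classical form is the long-run growth rate of \cite{HoMa72}. Over $T$ stages, an unfavorable behavior of the population can multiply an agent's exponential cost by a factor that is exponential in $T$. The probability of entering such a behavior is only exponentially small in the number $N$ of agents. The two effects compete when $T$ is of order $N$, and the law of large numbers cannot decide between them.

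Risk-sensitive mean-field games were studied in continuous time in \cite{TeZhBa14}. Approximate Nash equilibria for linear-quadratic models with coupling through the costs are obtained in \cite{MoBa17}. In discrete time, Saldi, Ba\c{s}ar, and Raginsky treat the fully observed case in \cite{SaBaRa20} and the partially observed case in \cite{SaBaRa23}, which is our starting point. They prove that a mean-field equilibrium exists and that, under additional continuity conditions, it is approximately Nash. There the horizon is fixed before $N\to\infty$, and an infinite horizon is reached by discounting and truncation. Recent approximation results concern risk-sensitive graphon games \cite{ChHu26} and games with entropy-penalized model uncertainty \cite{DeLa26}. Reference \cite{Wan26} shows that the approximation can fail in robust games with uncertain transition kernels.

Much of the work on long-run criteria is risk-neutral. In \cite{Sal20}, the approximate Nash property for the average cost is proved when the transition probabilities do not depend on the mean-field term; see also \cite{AnKaSa23} for contractive models. Reference \cite{TaZh26} proves convergence results for ergodic open-loop equilibria under displacement monotonicity. In \cite{CaRa20}, convergence fails because agents can observe and punish deviations. No punishment occurs in the present paper, where an agent sees only its own signals.

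Here, we take the model of \cite{SaBaRa23} with finite spaces, positive smooth transition probabilities, and no discounting. The population uses a policy that is restarted every $L$ stages, and $\Phi$ denotes the map that advances the mean-field flow by one such period. The horizon is $n$ periods, with $n/N\to\tau\in(0,\infty]$. Suppose that the chain recurrent set of $\Phi$ is hyperbolic, with finitely many aperiodic classes $K$. Our main result, Theorem~\ref{thm:main}, states that the cost of the policy and the cost of a best response converge, respectively, to
\[
\max_K\Bigl(P_K-\frac{V_K}{\tau}\Bigr)\qquad\text{and}\qquad \max_{\alpha}\Bigl(v(\alpha)-\sum_K\alpha_K\frac{V_K}{\tau}\Bigr).
\]
The pressure $P_K$ is the growth rate of a sum over the periodic orbits in $K$, and $V_K$ is the large-deviation cost of reaching $K$. The number $v(\alpha)$ is the value of a partially observed control problem against a mixture $\alpha$ of classes. The two limits give a necessary and sufficient condition for the policy to be asymptotically Nash (Theorem~\ref{thm:nce}), which takes the place of the NCE principle. They also give the critical horizon for a stable stationary equilibrium (Corollary~\ref{cor:crit}). Without hyperbolicity, we show that unique ergodicity of $\Phi$ is exactly the condition under which a stationary equilibrium is asymptotically Nash in the long run for all costs that support it (Theorem~\ref{thm:ue}). Finally, we give a game with a unique mean-field equilibrium in which, over long horizons, \emph{every} approximate Nash equilibrium prescribes a different behavior.

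The closest mathematical precedent is Kifer's theorem \cite{Kif90} that, under hyperbolicity conditions, the principal eigenvalue of a diffusion with vanishing noise converges to a topological pressure. Our first limit is its analogue for a population when $\tau=\infty$ and the cost depends only on the mean-field term. The game requires more, because a partially observed best response has unbounded memory and the estimates must be uniform over all deviations. Moreover, for finite $\tau$, the pressure must be resolved on the same exponential scale as the quasipotential of Freidlin and Wentzell \cite{FrWe12}. We use standard ideas of hyperbolic dynamics \cite{Bow75}, and Proposition~\ref{prop:tube} is a stochastic version of the volume lemma of \cite{BoRu75}. The convexification over classes is in the spirit of \cite{Bla56,AuMa95}. The idea that noise makes a single player negligible, which underlies Proposition~\ref{prop:dec}, is familiar from \cite{FuLePe98}.

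Section~\ref{sec2} defines the finite-agent game, and Section~\ref{sec3} introduces the limiting objects and states the main theorem, which is proved in Section~\ref{sec4}. Section~\ref{sec5} derives the equilibrium condition. Section~\ref{sec6} treats dynamics that need not be hyperbolic. Section~\ref{sec7} contains the example and Section~\ref{sec8} the concluding remarks. Technical estimates are proved in the Appendix.

\smallskip
\noindent\textbf{Notation.} For a finite set $\mathsf F$, $\cP(\mathsf F)$ is the set of probability vectors on $\mathsf F$. We write $|\cdot|$ for the Euclidean norm and $H(\cdot|\cdot)$ for relative entropy. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $N$, on the horizon, or on the deviating policy. Dependence on a parameter $\delta$ is indicated by $C_\delta$. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$, also for symmetric matrices, and we set $V/\infty=0$.

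\section{Finite Player Game Model}\label{sec2}

There are $N$ agents, with state space $\sS$, action space $\sA$, and observation space $\sY$. Let $\Delta=\cP(\sS)$. At time $t$, Agent~$i$ has state $s_i(t)$, observation $y_i(t)$, and action $u_i(t)$. The mean-field term is $d_t=\frac1N\sum_i\delta_{s_i(t)}$, and $\Delta_N\subset\Delta$ is the set of its possible values. The initial states are independent with law $\kappa_0$. Independently across agents,
\[
y_i(t)\sim l(\,\cdot\,|s_i(t)),\qquad s_i(t+1)\sim q(\,\cdot\,|s_i(t),u_i(t),d_t).
\]
A \emph{policy} draws the action $u_i(t)$ from a distribution that depends on the agent's own observations up to time $t$ and on its own past actions. The set of policies is denoted by $\Pi$.

Fix an integer $L\ge1$, and call each block of stages $kL,\dots,kL+L-1$ a \emph{period}. A policy is \emph{$L$-periodic} if it applies the same $L$-stage policy in every period, using only the history of that period. These policies form a finite product of simplices $\Pi_L$. The one-stage cost is $m:\sS\times\sA\times\Delta\to[0,\infty)$. It may also depend on $t$ modulo $L$, and we suppress this in the notation. The following conditions are in force throughout.

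\begin{assumption}\label{as1}
\begin{itemize}
\item[]
\item[(a)] $\sS$, $\sA$, and $\sY$ are finite, and $|\sS|,|\sA|\ge2$.
\item[(b)] Each $q(s'|s,u,\,\cdot\,)$ is strictly positive and continuously differentiable on $\Delta$.
\item[(c)] Each $m(s,u,\,\cdot\,)$ is Lipschitz.
\item[(d)] $\kappa_0$ is strictly positive.
\end{itemize}
\end{assumption}

There is no condition on $l$. We denote the minima of $q$ and $\kappa_0$ by $q_{\min}$ and $\kappa_{\min}$. Let $\lambda>0$ be the risk factor. If Agent~1 uses $\sigma\in\Pi$ and all the others use $\pi\in\Pi_L$, the cost of Agent~1 over $n$ periods is
\[
J_n^N(\sigma,\pi)=\frac1n\log\E\Bigl[e^{\lambda\sum_{t=0}^{nL-1}m(s_1(t),u_1(t),d_t)}\Bigr],
\]
and its long-run cost is $J_\infty^N(\sigma,\pi)=\limsup_{n\to\infty}J_n^N(\sigma,\pi)$.

\begin{definition}
For $1\le n\le\infty$, the \emph{Nash gap} of $\pi\in\Pi_L$ is
\[
G_n^N(\pi)=J_n^N(\pi,\pi)-\inf_{\sigma\in\Pi}J_n^N(\sigma,\pi).
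\]
\end{definition}

The risk-sensitive cost per stage is $J_n^N/(\lambda L)$. For this cost, $(\pi,\dots,\pi)$ is an $\varepsilon$-Nash equilibrium if and only if $G_n^N(\pi)\le\lambda L\varepsilon$. We call $\pi$ \emph{asymptotically Nash}, along a given sequence of horizons $n=n(N)$, if $G_n^N(\pi)\to0$.

\section{Mean-Field Dynamics and the Limit of the Nash Gap}\label{sec3}

\subsection{Mean-Field Equilibria}

Given a deterministic flow $\bmu=(\mu_t)$ in $\Delta$, let $W_n^\sigma(\bmu)$ be the expectation of $e^{\lambda\sum_{t<nL}m(s(t),u(t),\mu_t)}$ for a single agent that starts from $\kappa_0$, uses $\sigma$, and faces $\mu_t$ in place of $d_t$. This is a sum over trajectories in which $\bmu$ enters only through the factors $q$ and $e^{\lambda m}$, whose logarithms are Lipschitz. Hence
\begin{equation}\label{eq:lip}
0\le\log W_n^\sigma(\bmu)\le Cn,\qquad |\log W_n^\sigma(\bmu)-\log W_n^\sigma(\bmu')|\le C\sum_{t<nL}|\mu_t-\mu_t'|.
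\end{equation}
Adding one period multiplies $W_n^\sigma$ by at most $C$. Let $\sigma\oplus\sigma'$ be the policy that follows $\sigma$ for $n$ periods and then starts $\sigma'$ afresh. Every law on $\sS$ is bounded by $\kappa_0/\kappa_{\min}$. Conditioning on the first $nL$ stages therefore gives, for the concatenated flow,
\begin{equation}\label{eq:cat}
W_{n+n'}^{\sigma\oplus\sigma'}(\bmu,\bmu')\le\kappa_{\min}^{-1}\,W_n^\sigma(\bmu)\,W_{n'}^{\sigma'}(\bmu').
\end{equation}

Fix $\pi\in\Pi_L$. For $x\in\Delta$, put $\varphi_0(x)=x$. For $1\le t\le L$, let $\varphi_t(x)$ be the law of $s(t)$ for an agent that starts from $x$ and uses $\pi$ against $\varphi_0(x),\dots,\varphi_{t-1}(x)$. The \emph{mean-field map} is $\Phi=\varphi_L$. It is $C^1$, takes values in the relative interior of $\Delta$, and need not be invertible. Its derivative acts on $\sT=\{e\in\mathbb R^\sS:\sum_se(s)=0\}$.

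Let $Z_n^\sigma(x_0,\dots,x_{n-1})$ be the value of $W_n^\sigma$ at the flow $\mu_{kL+t}=\varphi_t(x_k)$, $0\le t<L$. It inherits \eqref{eq:lip} and \eqref{eq:cat}. We abbreviate
\[
Z_n^\sigma[x]=Z_n^\sigma(x,\Phi x,\dots,\Phi^{n-1}x).
\]
If $\Phi x=x$, then \eqref{eq:cat} and Fekete's lemma give the limits
\[
\Lambda(x)=\lim_n\tfrac1n\log Z_n^\pi[x],\qquad\Lambda_*(x)=\lim_n\tfrac1n\inf_{\sigma\in\Pi}\log Z_n^\sigma[x].
\]

\begin{definition}
The pair $(\pi,x)$ is a \emph{stationary mean-field equilibrium} if $\Phi x=x$ and $\Lambda(x)=\Lambda_*(x)$.
\end{definition}

\begin{remark}
Periodic policies solve the mean-field game to any accuracy. Consider pairs $(p,\bmu)$, where $p$ is a mixture of deterministic $L$-stage policies and $\bmu\in\Delta^L$. Map such a pair to the mixtures that minimize $W_1^{\cdot}(\bmu)$, together with the laws of $s(L),s(1),\dots,s(L-1)$ under $p$ and $\bmu$ with $s(0)\sim\mu_0$. The theorems of Kakutani and Kuhn give $\pi\in\Pi_L$ and $x=\Phi x$ such that $\pi$ minimizes $Z_1^\sigma[x]$. At the start of each period, the conditional law of the state is at least $q_{\min}\kappa_0$, so $Z_n^\sigma[x]\ge(q_{\min}Z_1^\pi[x])^n$ for all $\sigma$. With \eqref{eq:cat}, this gives $\Lambda(x)-\Lambda_*(x)\le-\log(q_{\min}\kappa_{\min})$, an error of $O(1/L)$ per stage.
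\end{remark}

\subsection{Pressure and Quasipotential}

A \emph{$\gamma$-chain} of length $n\ge1$ is a sequence $z_0,\dots,z_n$ in $\Delta$ with $|z_{k+1}-\Phi z_k|\le\gamma$ for all $k<n$. It is \emph{closed} if $z_n=z_0$. The \emph{chain recurrent set} $\sR$ consists of the points that lie on a closed $\gamma$-chain for every $\gamma>0$. Two such points are in the same \emph{class} if they lie on a common closed $\gamma$-chain for every $\gamma>0$. The set $\sR$ and its classes are compact and invariant \cite{Con78,AoHi94}. By compactness, all closed $\gamma$-chains lie in any prescribed neighborhood of $\sR$ once $\gamma$ is small. Let $\cK$ be the set of classes.

\begin{assumption}\label{as2}
\begin{itemize}
\item[]
\item[(a)] $\sR$ is hyperbolic. That is, there are $\theta\in(0,1)$ and subspaces $\sE(x)\subset\sT$, continuous in $x\in\sR$, with $D\Phi(x)\sE(x)\subset\sE(\Phi x)$, such that the following holds for all $k\ge0$. The restriction of $D\Phi^k(x)$ to $\sE(x)$ has norm at most $C\theta^k$, and the induced map
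\[
B_k(x):\sT/\sE(x)\to\sT/\sE(\Phi^kx)
\]
has an inverse of norm at most $C\theta^k$.
\item[(b)] $\cK$ is finite and each class $K$ is aperiodic. That is, for every $\gamma>0$ there is $\ell_\gamma$ such that any two points of $K$ are joined by $\gamma$-chains in $K$ of every length $\ell\ge\ell_\gamma$.
\end{itemize}
\end{assumption}

Both parts hold if $\sR$ consists of finitely many fixed points at which $D\Phi$ has no eigenvalue of modulus one. Chaotic attractors and repellers are also allowed. Part (b) is the normalization that the spectral decomposition theorem provides after $L$ is replaced by a multiple (see \cite{Bow75,AoHi94}); we simply assume it.

Let $\Per_n(K)=\{x\in K:\Phi^nx=x\}$. For $\sigma\in\Pi$, define
\begin{equation}\label{eq:Xi}
\Xi_n^K(\sigma)=\sum_{x\in\Per_n(K)}\frac{Z_n^\sigma[x]}{|\det(\mathrm{Id}-D\Phi^n(x))|},\qquad w_n^K(\sigma)=\frac1n\log\Xi_n^K(\sigma).
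\end{equation}
For $K\in\cK$ and $\alpha\in\cP(\cK)$, put
\begin{equation}\label{eq:Pv}
P_K=\lim_{n\to\infty}w_n^K(\pi),\qquad v(\alpha)=\lim_{n\to\infty}\inf_{\sigma\in\Pi}\sum_K\alpha_Kw_n^K(\sigma).
\end{equation}
These limits exist by Lemma~\ref{lem:sub} below. We call $P_K$ the \emph{pressure} of $K$. When $m$ depends only on the mean-field term, it is the usual periodic-orbit expression for a topological pressure. In $v(\alpha)$, a single policy must serve for all classes and all orbits. The agent is not told which orbit it faces, and can learn about it only through its own observations.

Next, let $\nu\in\cP(\sS^{L+1})$ have marginals $\nu^0,\dots,\nu^L$. Let $Q_\nu$ be the law of $(s(0),\dots,s(L))$ for an agent that starts from $\nu^0$ and uses $\pi$ against $\nu^0,\dots,\nu^{L-1}$. Define
\begin{align*}
I(x,y)&=\min\{H(\nu|Q_\nu):\nu^0=x,\ \nu^L=y\},\\
V(y)&=\inf\Bigl\{H(x_0|\kappa_0)+\sum_{k<n}I(x_k,x_{k+1}):n\ge0,\ x_n=y\Bigr\}.
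\end{align*}
We call the expression in the last infimum the \emph{action} of the path $x_0,\dots,x_n$. By Lemma~\ref{lem:V} below, the \emph{quasipotential} $V$ has a constant value $V_K$ on each class. We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as1} holds and that the mean-field map of $\pi\in\Pi_L$ satisfies Assumption~\ref{as2}. Let $N\to\infty$ and $n/N\to\tau\in(0,\infty]$, where $n=\infty$ is allowed. Then, for every sequence $\pi^N\to\pi$ in $\Pi_L$,
\begin{align}
J_n^N(\pi^N,\pi^N)&\longrightarrow\Theta(\tau):=\max_{K\in\cK}\Bigl(P_K-\frac{V_K}\tau\Bigr),\label{eq:main1}\\
\inf_{\sigma\in\Pi}J_n^N(\sigma,\pi^N)&\longrightarrow\Theta_*(\tau):=\max_{\alpha\in\cP(\cK)}\Bigl(v(\alpha)-\sum_K\alpha_K\frac{V_K}\tau\Bigr).\label{eq:main2}
\end{align}
In particular, $G_n^N(\pi^N)\to\Theta(\tau)-\Theta_*(\tau)$.
\end{theorem}

The proof has four steps. (i) We remove the influence of the deviating agent on the population, with an error that is uniform in the horizon. (ii) We show that the probability of following a periodic orbit is, on the exponential scale, the reciprocal of the determinant in \eqref{eq:Xi}. (iii) We steer the population to a class and sum over its periodic orbits, which gives a lower bound for every deviation. (iv) We cut an arbitrary path into sojourns near the classes and a few exceptional steps, which gives a matching upper bound for periodic deviations.

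\section{Proof of Theorem~\ref{thm:main}}\label{sec4}

\subsection{Decoupling the Deviating Agent}

This subsection uses only Assumption~\ref{as1}. Let $\varphi_t^N$ and $\Phi_N$ be the maps associated with $\pi^N$, so that $\Phi_N\to\Phi$ in $C^1$. Consider $N$ agents that all use $\pi^N$, and put $X_k=d_{kL}$. Since the policy restarts, $X=(X_k)$ is a Markov chain on $\Delta_N$. We write $\Pb_z$ for its law when $X_0=z$, and $Z_n^\sigma(X)$ for $Z_n^\sigma(X_0,\dots,X_{n-1})$. Let $\cF_k$ be the history up to and including the states at time $kL$, and define
\[
\zeta_k=\sqrt N\max_{0\le t\le L}|d_{kL+t}-\varphi_t^N(X_k)|.
\]
The next two lemmas describe the small and the large fluctuations of $X$. They are of a standard kind and are proved in Appendix~\ref{app1}.

\begin{lemma}\label{lem:clt}
\begin{itemize}
\item[]
\item[(a)] For each $a>0$, we have $\E[e^{a\zeta_k}|\cF_k]\le C_a$.
\item[(b)] Suppose that, along a subsequence, $x^N\to x$, $X_0=z^N$, and $\sqrt N(z^N-x^N)\to e_0$. Then, for each $b$, the vector $(\sqrt N(X_k-\Phi_N^kx^N))_{k\le b}$ converges in law to the solution of
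\begin{equation}\label{eq:gauss}
e_{k+1}=D\Phi(\Phi^kx)e_k+\xi_k.
\end{equation}
The $\xi_k$ are independent centered Gaussian vectors in $\sT$ with covariances $\asymp\mathrm{Id}$, uniformly in $x$ and $k$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ld}
The function $I$ is finite and continuous, and $I(x,y)=0$ if and only if $y=\Phi x$. Uniformly in $x,y\in\Delta_N$,
\[
\Pb(X_0=x)=e^{-NH(x|\kappa_0)+o(N)},\qquad\Pb_x(X_1=y)=e^{-NI(x,y)+o(N)}.
\]
\end{lemma}

We have $|\Delta_N|\le(N+1)^{|\sS|}$. Hence, for each $\gamma>0$ and all large $N$,
\begin{equation}\label{eq:jump}
\sup_z\Pb_z(|X_1-\Phi z|>\gamma)\le e^{-c_\gamma N}.
\end{equation}

\begin{proposition}\label{prop:dec}
For all $N$, all finite $n$, and all $\sigma\in\Pi$,
\[
\Bigl|J_n^N(\sigma,\pi^N)-\frac1n\log\E Z_n^\sigma(X)\Bigr|\le C\bigl(N^{-1/2}+|\pi^N-\pi|\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that $N$ is large. By \eqref{eq:lip}, we may also define $Z$ through $\varphi^N_t$ instead of $\varphi_t$, at the price of the term $C|\pi^N-\pi|$.

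Take Agents $0,1,\dots,N$, where Agent~0 uses $\sigma$ and the others use $\pi^N$. Let $d_t$ be the empirical measure of Agents $1,\dots,N$, and let $d_t'$ be that of Agents $0,2,\dots,N$. Then $|d_t-d_t'|\le2/N$. We compare two laws. Under the first, every agent faces $d_t'$, so Agent~0 has cost $J_n^N(\sigma,\pi^N)$. Under the second, Agents $1,\dots,N$ face $d_t$, and Agent~0 faces $\varphi_t^N(X_k)$ at time $kL+t$. All expectations below refer to the second law. Let $F$ be the exponential cost of Agent~0 in the second system. Since Agents $1,\dots,N$ evolve autonomously there, $\E F=\E Z_n^\sigma(X)$.

A change of measure gives
\[
e^{nJ_n^N(\sigma,\pi^N)}=\E[Fe^Y],\qquad Y=Y_1+Y_2.
\]
Here $e^{Y_1}$ is the likelihood ratio of the transitions of Agents $1,\dots,N$, and $Y_2$ accounts for the transitions and costs of Agent~0. We have $|Y_2|\le CN^{-1/2}\sum_{k<n}(1+\zeta_k)$. Put $r=\sqrt N$. Then Lemma~\ref{lem:clt}(a) gives $\E e^{\pm2rY_2}\le e^{Cn}$.

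Each factor of $e^{Y_1}$ has the form $1+\eta$ with $|\eta|\le C/N$. Given the history up to the current actions, the $N$ variables $\eta$ of one stage are independent and centered. By Taylor's formula, the conditional mean of $(1+\eta)^{\pm2r}$ is at most $1+Cr^2/N^2=1+C/N$. Thus $\E e^{\pm2rY_1}\le e^{Cn}$, and the Cauchy--Schwarz inequality gives $\E e^{\pm rY}\le e^{Cn}$.

The function $g(a)=\log\E[Fe^{aY}]$ is convex. Since $1\le F\le e^{Cn}$, it satisfies $g(\pm r)-g(0)\le Cn$. Therefore $|g(1)-g(0)|\le Cn/r$, as claimed.
\end{proof}

\subsection{Following a Periodic Orbit}

From now on, Assumption~\ref{as2} is also in force. For $x\in\sR$, define the unstable Jacobian $j_n(x)=|\det B_n(x)|$, with the value $1$ if $\sE(x)=\sT$. Then $j_n(x)=\prod_{k<n}j_1(\Phi^kx)$, and $\log j_1$ is continuous on $\sR$. Let $K^\rho$ denote the $\rho$-neighborhood of a set $K$. The next lemma collects the facts from hyperbolic dynamics that we need. Since $\Phi$ may have critical points, we prove them in Appendix~\ref{app2}.

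\begin{lemma}\label{lem:hyp}
There are $\varepsilon_0,\gamma_0>0$ and an integer $\ell_0$ with the following properties.
\begin{itemize}
\item[(a)] Let $x\in\sR$, and let $\Psi$ be $\Phi$, or $\Phi_N$ with $N$ large. Suppose that $z_k$ and $z_k'=\Psi^kz_0'$ are within $\varepsilon_0$ of $\Phi^kx$ for $0\le k\le n$. Then
\[
\sum_{k\le n}|z_k-z_k'|\le C\Bigl(1+\sum_{k<n}|z_{k+1}-\Psi z_k|\Bigr).
\]
In particular, two periodic points of $\Phi$ whose orbits remain within $\varepsilon_0$ of each other are equal.
\item[(b)] For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $z_0,\dots,z_n$ is a closed $\gamma$-chain in $K$ and $\|\Psi-\Phi\|_{C^1}\le\gamma$, then there is $x=\Psi^nx$ with $|\Psi^kx-z_k|\le\varepsilon$ for $k\le n$. If $\Psi=\Phi$, then $x\in K$.
\item[(c)] If $z_0,\dots,z_n$ is a $\gamma_0$-chain in $K^{\gamma_0}$ and $n>\ell_0$, then there is $x\in\Per_n(K)$ with $|z_k-\Phi^kx|\le\varepsilon_0/2$ for $k\le n-\ell_0$.
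\item[(d)] If $n>\ell_0$ and $x\in\Per_n(K)$, then $|\det(\mathrm{Id}-D\Phi^n(x))|\asymp j_n(x)$.
\end{itemize}
\end{lemma}

Fix a finite partition of $\Delta$ into \emph{cells} of diameter at most $\varepsilon_0$. By (a), a point of $\Per_n(K)$ is determined by the cells of its first $n$ iterates. By (c), $\Per_n(K)$ is nonempty for $n>\ell_0$. Hence $|w_n^K(\sigma)|\le C$ for $n>\ell_0$.

\begin{lemma}\label{lem:V}
The function $V$ is continuous, satisfies $V(y)\le V(x)+I(x,y)$, and is constant on each class. For $\delta>0$ and $K\in\cK$, there is $k_0$ such that every $y\in K$ is the endpoint of a path with exactly $k_0$ steps and action at most $V_K+\delta$.
\end{lemma}

\begin{proof}
The inequality follows from the definition. Continuity follows from the uniform continuity of $I$ and $H(\cdot|\kappa_0)$. Since $V(\Phi x)\le V(x)$, the function $V$ is constant on periodic orbits. By Lemma~\ref{lem:hyp}(b), some periodic orbit passes arbitrarily close to any two given points of $K$. So $V$ is constant on $K$.

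Fix $o\in K$ and a path to $o$ of action at most $V_K+\delta/2$. Given $\varepsilon>0$, take $\gamma$ from Lemma~\ref{lem:hyp}(b), and join $o$ to $y$ and $y$ to $o$ by $\gamma$-chains in $K$ of length $\ell_\gamma$. We obtain an orbit segment of length $\ell_\gamma$ that starts within $\varepsilon$ of $o$ and ends within $\varepsilon$ of $y$. Move the endpoint of the first path to the start of this segment, follow the segment, and move its last point to $y$. For small $\varepsilon$, the two moves add at most $\delta/2$ to the action.
\end{proof}

\begin{lemma}\label{lem:sub}
For every $\delta>0$, the following holds for all sufficiently large $n$. Let $k\ge1$ and $kn\le n'<(k+1)n$. Suppose that $\sigma$ begins with $\sigma_1\oplus\dots\oplus\sigma_k$, where each $\sigma_i$ is used for $n$ periods. Then, for every $K$,
\begin{equation}\label{eq:sub}
\Xi_{n'}^K(\sigma)\le e^{Cn}\prod_{i=1}^ke^{\delta n}\,\Xi_n^K(\sigma_i).
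\end{equation}
Consequently, the limits in \eqref{eq:Pv} exist, and the second is uniform in $\alpha$.
\end{lemma}

\begin{proof}
Cut the orbit of $x\in\Per_{n'}(K)$ into $k$ blocks of length $n$ and a remainder. Lemma~\ref{lem:hyp}(c) assigns a point $x^i\in\Per_n(K)$ to block $i$. By Lemma~\ref{lem:hyp}(a), the distances between the block and the orbit of $x^i$ sum to at most $C$. Uniform continuity gives $|\log j_1(y)-\log j_1(y')|\le\delta/2+C_\delta|y-y'|$ on $\sR$. Using also \eqref{eq:lip} and \eqref{eq:cat}, we get
\[
\frac{Z_{n'}^\sigma[x]}{j_{n'}(x)}\le e^{Cn}\prod_{i=1}^kC_\delta\,e^{\delta n/2}\,\frac{Z_n^{\sigma_i}[x^i]}{j_n(x^i)}.
\]
By Lemma~\ref{lem:hyp}(a), $x$ is determined by $(x^1,\dots,x^k)$, the cells of the last $\ell_0$ points of each block, and the cells of the remainder. Thus each tuple arises from at most $C^{k+n}$ points $x$. Summing over $x$ and using Lemma~\ref{lem:hyp}(d) gives \eqref{eq:sub} for large $n$.

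Let $a_n$ be either of the two sequences in \eqref{eq:Pv}. Taking all $\sigma_i$ equal gives $\limsup_{n'}a_{n'}\le a_n+\delta$ for all large $n$, so $a_n$ converges. The convergence is uniform in $\alpha$ because the functions involved are uniformly Lipschitz in $\alpha$.
\end{proof}

By Lemma~\ref{lem:hyp}(b), for large $N$ we can assign to each periodic point $x$ of $\Phi$ a \emph{companion} $x^N$ such that
\[
\sup_x\,\sup_{k\ge0}|\Phi_N^kx^N-\Phi^kx|\longrightarrow0.
\]
When $\pi^N=\pi$, we can take $x^N=x$. The following estimate is the key to both bounds. Its proof is in Appendix~\ref{app3}.

\begin{proposition}\label{prop:tube}
Let $\delta,\varepsilon>0$. For all sufficiently large $N$, the following bounds hold for every $n$ and every periodic point $x$ of $\Phi$.
\begin{itemize}
\item[(a)] For every $z\in\Delta_N$,
\[
\Pb_z\bigl(|X_k-\Phi^kx|\le\varepsilon_0\text{ for }k\le n\bigr)\le e^{\delta n+C_\delta\sqrt N}/j_n(x).
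\]
\item[(b)] If $|z-x^N|\le N^{-1/2}$, then
\[
\Pb_z\bigl(|X_k-\Phi^kx|\le\varepsilon\text{ for }k\le n\bigr)\ge e^{-\delta n-C_\delta}/j_n(x).
\]
\end{itemize}
\end{proposition}

\subsection{Lower and Upper Bounds}

In this subsection, $n$ is finite and $n/N\to\tau\in(0,\infty]$. In particular, $N\le Cn$.

\begin{proposition}\label{prop:low}
Uniformly in $\sigma\in\Pi$,
\[
\frac1n\log\E Z_n^\sigma(X)\ge\max_K\Bigl(w_n^K(\sigma)-\frac{V_K}\tau\Bigr)-o(1).
\]
\end{proposition}

\begin{proof}
Fix $K$ and $\delta\in(0,\varepsilon_0/2)$, and take $k_0$ from Lemma~\ref{lem:V}. For $x\in\Per_n(K)$, choose a path with $k_0$ steps and action at most $V_K+\delta$ that ends at $\Phi^{k_0}x$. Replace its endpoint by the companion of $\Phi^{k_0}x$, and then round all its points to nearest points of $\Delta_N$. Let $A_x$ be the event that $X$ follows this path exactly up to time $k_0$ and that $|X_k-\Phi^kx|\le\delta$ for $k_0\le k\le n$.

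By Lemma~\ref{lem:ld} and Proposition~\ref{prop:tube}(b), for large $N$ and uniformly in $x$,
\[
\Pb(A_x)\ge e^{-N(V_K+2\delta)-\delta n-C_\delta}/j_n(x).
\]
On $A_x$, \eqref{eq:lip} gives $Z_n^\sigma(X)\ge e^{-C(k_0+\delta n)}Z_n^\sigma[x]$. If $A_x$ and $A_{x'}$ intersect and the first $k_0$ iterates of $x$ and $x'$ lie in the same cells, then $x=x'$ by Lemma~\ref{lem:hyp}(a). So each path of $X$ belongs to at most $C^{k_0}$ of these events. Summing over $x$ yields
\[
\E Z_n^\sigma(X)\ge e^{-NV_K-C\delta n-C_\delta}\,\Xi_n^K(\sigma).
\]
Since $\delta$ is arbitrary, the result follows.
\end{proof}

\begin{proposition}\label{prop:up}
Let $\sigma$ be a fixed $bL$-periodic policy. Suppose that the numbers $w_K$ satisfy $\Xi_\ell^K(\sigma)\le C'e^{\ell w_K}$ for some $C'$, all $K$, and all multiples $\ell>\ell_0$ of $b$. Then
\[
\limsup\frac1n\log\E Z_n^\sigma(X)\le\bar w:=\max_K\Bigl(w_K-\frac{V_K}\tau\Bigr).
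\]
\end{proposition}

\begin{proof}
Fix $\delta>0$. The terms $O(\cdot)$ and $o(\cdot)$ below may depend on $\delta$, $b$, $C'$, and $(w_K)$. Let $\psi(a)$ be the Lebesgue measure of $[0,a]\setminus\bigcup_K[V_K-\delta,V_K+\delta]$, and put $\tilde V=\psi\circ V$. The function $\psi$ is nondecreasing and $1$-Lipschitz. Hence
\begin{equation}\label{eq:tV}
\tilde V(x)\le H(x|\kappa_0),\qquad\tilde V(y)-\tilde V(x)\le I(x,y).
\end{equation}
Choose $\rho\le\gamma_0$, and then $\gamma\le\min\{\gamma_0,\delta\}$, so small that:
\begin{itemize}
\item on each $K^\rho$, the function $\tilde V$ is constant and at least $V_K-2\delta|\cK|$;
\item the sets $K^\rho$ are disjoint, and no step of a $\gamma$-chain leads from one of them to another;
\item every closed $2\gamma$-chain lies in $\sR^\rho$.
\end{itemize}
A step from $X_k$ to $X_{k+1}$, with $k<n$, is a \emph{jump} if $|X_{k+1}-\Phi X_k|>\gamma$. It is \emph{regular} if it is not a jump and both its endpoints lie in $\sR^\rho$. All steps that are not regular are \emph{exceptional}.

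\smallskip
\emph{Step 1: there are few exceptional steps.} By \eqref{eq:jump}, for $A\ge1$ and large $N$, the probability of at least $i=\lceil An/N\rceil$ jumps is at most
\[
\binom nie^{-c_\gamma Ni}\le(eNe^{-c_\gamma N})^i\le e^{-c_\gamma An/2}.
\]
Since $Z_n^\sigma\le e^{Cn}$, we can fix $A$ so that this event contributes at most $e^{n\bar w}$ to $\E Z_n^\sigma(X)$.

In a stretch without jumps, any two visits to the complement of $\sR^\rho$ are more than $\gamma$ apart in $\Delta$. Otherwise, the earlier point would lie on a closed $2\gamma$-chain. Each such stretch therefore contains at most $C_\gamma$ exceptional steps. It remains to consider paths with at most $h$ exceptional steps, where $h=\lceil A'n/N\rceil$ for a constant $A'\ge1$. Note that $hN=O(n)$.

The \emph{skeleton} of such a path consists of $X_0$, the times of the exceptional steps, and their endpoints. The number of skeletons is at most
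\[
(en/h)^h|\Delta_N|^{2h+1}=e^{O(h\log N)}=e^{o(n)}.
\]
It is thus enough to bound the contribution of one skeleton.

\smallskip
\emph{Step 2: sojourns.} A skeleton determines the maximal runs of regular steps, and the set $K^\rho$ in which each run lies. Trim each run to the largest interval whose endpoints are multiples of $b$. Call the result a \emph{sojourn} if its length exceeds $\ell_0$. There are at most $h+1$ sojourns, and they cover all but $O(h)$ steps. In particular, there is at least one when $N$ is large. By \eqref{eq:lip}, \eqref{eq:cat}, and the periodicity of $\sigma$,
\[
Z_n^\sigma(X)\le e^{O(h)}\prod_{\text{sojourns }[k,k+\ell]}Z_\ell^\sigma(X_k,\dots,X_{k+\ell-1}).
\]
Let $D$ be the event that $X_0,\dots,X_\ell$ is a $\gamma$-chain in $K^\rho$. On $D$, Lemma~\ref{lem:hyp}(c) provides $x\in\Per_\ell(K)$ whose orbit is within $\varepsilon_0$ of $X$ up to time $\ell-\ell_0$. By Lemma~\ref{lem:hyp}(a) and \eqref{eq:lip}, we have $Z_\ell^\sigma(X)\le e^{C(1+\gamma\ell)}Z_\ell^\sigma[x]$. Sum over $x$ and apply Proposition~\ref{prop:tube}(a). For every $z$, this gives
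\begin{equation}\label{eq:soj}
\E_z[Z_\ell^\sigma(X)1_D]\le e^{C\delta\ell+C_\delta\sqrt N}\,\Xi_\ell^K(\sigma)\le e^{\ell w_K+C\delta\ell+O(\sqrt N)}.
\end{equation}

\smallskip
\emph{Step 3: the price of the skeleton.} Let $\mathcal A$ be $H(X_0|\kappa_0)$ plus the sum of $I(X_k,X_{k+1})$ over the exceptional steps. This number is determined by the skeleton. Among the classes that carry a sojourn, let $K'$ have the largest $w_K$. The function $\tilde V$ does not change along regular steps. Summing \eqref{eq:tV} up to a visit to $(K')^\rho$ therefore gives $\mathcal A\ge V_{K'}-2\delta|\cK|$.

Now apply the Markov property, using \eqref{eq:soj} for the sojourns and Lemma~\ref{lem:ld} for $X_0$ and the exceptional steps. The contribution of the skeleton is at most
\[
\exp\bigl(nw_{K'}+C\delta n+O(h\sqrt N)-N\mathcal A+h\,o(N)\bigr)\le\exp\bigl(nw_{K'}-NV_{K'}+C\delta n+o(n)\bigr).
\]
This is at most $e^{n\bar w+C\delta n+o(n)}$, uniformly over skeletons. Letting $\delta\to0$ completes the proof.
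\end{proof}

We now have everything needed for the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $n$ be finite. By Proposition~\ref{prop:dec}, we may replace $J_n^N(\sigma,\pi^N)$ by $\frac1n\log\E Z_n^\sigma(X)$.

For $\sigma\in\Pi_L$, we can write $Z_n^\sigma(x_0,\dots,x_{n-1})=\kappa_0^\top M^\sigma(x_0)\cdots M^\sigma(x_{n-1})\mathbf 1$. The matrix $M^\sigma(x)$ is the one-period transition matrix weighted by the exponential cost. Its entries are strictly positive and continuous in $(\sigma,x)$. Hence $Z_n^{\pi^N}=e^{o(n)}Z_n^\pi$ uniformly. Now \eqref{eq:main1} follows from Proposition~\ref{prop:low} and from Proposition~\ref{prop:up} with $\sigma=\pi$, $b=1$, and $w_K=P_K+\delta$.

A maximum over classes is at least any average over classes. So Proposition~\ref{prop:low} also gives the lower bound in \eqref{eq:main2}.

For the upper bound, fix $\delta>0$ and a large integer $r$. Let $\mathcal W$ be the closed convex hull of the vectors $(w_r^K(\sigma))_{K\in\cK}$, $\sigma\in\Pi$. By the minimax theorem and Lemma~\ref{lem:sub},
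\[
\min_{w\in\mathcal W}\max_K\Bigl(w_K-\frac{V_K}\tau\Bigr)=\max_\alpha\inf_\sigma\sum_K\alpha_K\Bigl(w_r^K(\sigma)-\frac{V_K}\tau\Bigr)\le\Theta_*(\tau)+\delta.
\]
Rational convex combinations are dense in $\mathcal W$. Thus there are $\sigma_1,\dots,\sigma_k$, with repetitions allowed, such that
\[
\frac1k\sum_{i=1}^kw_r^K(\sigma_i)-\frac{V_K}\tau\le\Theta_*(\tau)+2\delta\qquad\text{for all }K.
\]
Let $\sigma$ repeat $\sigma_1\oplus\dots\oplus\sigma_k$ forever. By \eqref{eq:sub}, Proposition~\ref{prop:up} applies with $b=kr$ and $w_K=\delta+\frac1k\sum_iw_r^K(\sigma_i)$. It gives
\begin{equation}\label{eq:br}
\limsup J_n^N(\sigma,\pi^N)\le\Theta_*(\tau)+3\delta,
\end{equation}
which proves \eqref{eq:main2}.

Finally, let $n=\infty$. For each $N$, a limit superior over horizons is attained to within $1/N$ at some finite horizon of at least $N^2$ periods. Applying the finite-horizon results along these horizons extends \eqref{eq:main1} and \eqref{eq:br} to $n=\infty$. It also extends the lower bound in \eqref{eq:main2}, because $\inf_\sigma J_\infty^N\ge\limsup_n\inf_\sigma J_n^N$.
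\end{proof}

\section{Approximation of Nash Equilibria}\label{sec5}

Call a class \emph{dominant} at $\tau$ if it attains the maximum in \eqref{eq:main1}. The next theorem gives the condition that replaces the NCE principle.

\begin{theorem}\label{thm:nce}
Under the hypotheses of Theorem~\ref{thm:main}, the following are equivalent.
\begin{itemize}
\item[(i)] $G_n^N(\pi)\to0$.
\item[(ii)] $G_n^N(\pi^N)\to0$ for some sequence $\pi^N\to\pi$ in $\Pi_L$.
\item[(iii)] The policy $\pi$ is optimal against a mixture of dominant classes. That is, $v(\alpha)=\sum_K\alpha_KP_K$ for some $\alpha\in\cP(\cK)$ supported on dominant classes.
\end{itemize}
If the only dominant class is a single point $\hat x$, these conditions hold if and only if $(\pi,\hat x)$ is a stationary mean-field equilibrium.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, each of (i) and (ii) is equivalent to $\Theta_*(\tau)=\Theta(\tau)$. For every $\alpha$,
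\[
v(\alpha)-\sum_K\alpha_K\frac{V_K}\tau\le\sum_K\alpha_K\Bigl(P_K-\frac{V_K}\tau\Bigr)\le\Theta(\tau).
\]
Condition (iii) says that both inequalities are equalities for some $\alpha$. For $K=\{\hat x\}$, Lemma~\ref{lem:hyp}(d) gives
\begin{equation}\label{eq:fix}
P_K=\Lambda(\hat x)-\log j_1(\hat x),\qquad v(\delta_K)=\Lambda_*(\hat x)-\log j_1(\hat x),
\end{equation}
which proves the last statement.
\end{proof}

The point $\hat x$ may be unstable, and the mean-field flow from $\kappa_0$ may converge to a different point. In that case, optimality against the flow itself plays no part in the equilibrium condition. We next determine the horizon at which a stable flow ceases to be dominant.

\begin{corollary}\label{cor:crit}
Suppose that Assumptions~\ref{as1} and \ref{as2} hold. Let $x^*$ be a fixed point such that $D\Phi(x^*)$ has spectral radius less than one and $\Phi^k\kappa_0\to x^*$. Define
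\[
\tau_c=\min\Bigl\{\frac{V_K}{P_K-\Lambda(x^*)}:K\in\cK,\ P_K>\Lambda(x^*)\Bigr\},\qquad\min\emptyset=\infty.
\]
Then $\tau_c>0$, and the following statements hold as $N,n\to\infty$.
\begin{itemize}
\item[(a)] If $\limsup n/N\le\tau_c$, then $J_n^N(\pi,\pi)\to\Lambda(x^*)$ and $\limsup G_n^N(\pi)\le\Lambda(x^*)-\Lambda_*(x^*)$. In particular, $\pi$ is asymptotically Nash if $(\pi,x^*)$ is a stationary mean-field equilibrium.
\item[(b)] If $n/N\to\tau>\tau_c$, then $\lim J_n^N(\pi,\pi)>\Lambda(x^*)$. Moreover, $\lim G_n^N(\pi)>0$ unless $\pi$ is optimal against a mixture of dominant classes, none of which is $\{x^*\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Near $x^*$, the map $\Phi$ is a contraction in a suitable norm. Hence $\{x^*\}$ is a class. For the same reason, for each $\varepsilon>0$ there is $\gamma>0$ such that every $\gamma$-chain starting within $\gamma$ of $\kappa_0$ satisfies $|z_k-\Phi^k\kappa_0|\le\varepsilon$ for all $k$. By Lemma~\ref{lem:ld}, paths of sufficiently small action are such chains. So $V$ vanishes exactly on the closure of the orbit of $\kappa_0$, whose only periodic point is $x^*$. Every class contains a periodic point. Therefore $V_{\{x^*\}}=0$ and $V_K>0$ for all other classes. Since $j_1(x^*)=1$, \eqref{eq:fix} gives $P_{\{x^*\}}=\Lambda(x^*)$. It follows that $\tau_c>0$ and that $\{x^*\}$ is dominant if and only if $\tau\le\tau_c$.

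Theorems~\ref{thm:main} and \ref{thm:nce} now give (b). With $\alpha=\delta_{\{x^*\}}$ in \eqref{eq:main2}, they also give (a) along subsequences on which $n/N$ has a positive limit. Suppose finally that $n/N\to0$. Outside an event of probability at most $(n+1)e^{-c_\gamma N}$, the path $X$ is a $\gamma$-chain starting within $\gamma$ of $\kappa_0$. This event is negligible because $1\le Z_n^\sigma\le e^{Cn}$. By \eqref{eq:lip}, we obtain $\E Z_n^\sigma(X)=e^{o(n)}Z_n^\sigma[x^*]$ uniformly in $\sigma$, and (a) follows from Proposition~\ref{prop:dec}.
\end{proof}

\section{Infinite Horizon Cost without Hyperbolicity}\label{sec6}

In this section, we drop Assumption~\ref{as2} and characterize the dynamics for which the NCE principle is valid in the long run for every cost. Note that $\Phi$ does not depend on $m$.

\begin{theorem}\label{thm:ue}
Fix $q$, $l$, $\kappa_0$ as in Assumption~\ref{as1}, a risk factor $\lambda>0$, a policy $\pi\in\Pi_L$, and a fixed point $x^*$ of $\Phi$. Say that a cost $m$, possibly depending on $t$ modulo $L$, \emph{supports} $(\pi,x^*)$ if it satisfies Assumption~\ref{as1}(c) and makes $(\pi,x^*)$ a stationary mean-field equilibrium. The following are equivalent.
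\begin{itemize}
\item[(i)] $\delta_{x^*}$ is the only $\Phi$-invariant probability measure on $\Delta$.
\item[(ii)] For every supporting cost, $G_n^N(\pi)\to0$ as $N,n\to\infty$ in any manner, with $n=\infty$ allowed.
\item[(iii)] For every supporting cost, $G_\infty^N(\pi)\to0$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Limit points of the empirical measures of long orbit segments are invariant. Hence $\frac1b\sum_{k<b}|\Phi^kx-x^*|\to0$ uniformly in $x$. Let $C_1$ be the Lipschitz constant of $\log Z_n^\sigma$ given by \eqref{eq:lip}, and fix $\delta>0$. By Lemma~\ref{lem:clt}(a), we can choose $b$ such that, for large $N$,
\[
\sup_z\E_z\exp\Bigl(C_1\sum_{k<b}|X_k-x^*|\Bigr)\le e^{\delta b}.
\]
By the Markov property, the corresponding expectation over $n$ periods is at most $e^{\delta(n+b)}$. Now apply \eqref{eq:lip}, together with Jensen's inequality for the lower bound. We obtain
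\[
|\log\E Z_n^\sigma(X)-\log Z_n^\sigma[x^*]|\le\delta(n+b)\qquad\text{for all $n$ and $\sigma$.}
\]
With Proposition~\ref{prop:dec}, this proves (ii). Clearly, (ii) implies (iii).

Now suppose that (i) fails. By Birkhoff's theorem, there is $x$ with $\frac1n\sum_{k<n}|\Phi^kx-x^*|\to a>0$. By Lemma~\ref{lem:clt}(b) and compactness, there is $c>0$ such that, for large $N$,
\[
\Pb_z(|X_1-\Phi y|\le N^{-1/2})\ge c\qquad\text{whenever }|z-y|\le N^{-1/2}.
\]
Every value of $X_0$ has positive probability. So $X$ stays within $N^{-1/2}$ of the orbit of $x$ for $n$ periods with probability at least $c_Nc^n$, where $c_N>0$.

Since $q$ and $\kappa_0$ are positive, there is an action $u_0$ that $\pi$ plays at the first stage of each period with conditional probability at least $c$, after decreasing $c$ if necessary. Define
\[
m(s,u,\mu)=M|\mu-x^*|\,1_{\{u=u_0\}}
\]
at the first stage of each period, and $m=0$ at the other stages. Against $x^*$ every policy has cost zero, so $m$ supports $(\pi,x^*)$. Moreover,
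\[
Z_n^\pi(X)\ge c^n\exp\Bigl(\lambda M\sum_{k<n}|X_k-x^*|\Bigr).
\]
Proposition~\ref{prop:dec} gives $\liminf_NJ_\infty^N(\pi,\pi)\ge\lambda Ma+2\log c$. This is positive for large $M$, since $c$ does not depend on $M$. A deviation that never plays $u_0$ has cost zero. Hence (iii) fails.
\end{proof}

When condition (i) fails, the approximation can be restored if the agents are collectively able to steer the population back.

\begin{proposition}\label{prop:reset}
Let Assumption~\ref{as1} hold, and let $(\pi,x^*)$ be a stationary mean-field equilibrium. Suppose that some $\pi'\in\Pi_{rL}$ has a mean-field map $\Phi'$ such that $\Phi^k\circ\Phi'\to x^*$ uniformly on $\Delta$. Let $\pi^{[k]}$ be the $(r+k)L$-periodic policy whose cycle consists of $rL$ stages of $\pi'$ followed by $kL$ stages of $\pi$. Then, for every $\varepsilon>0$, there is $k$ such that $(\pi^{[k]},\dots,\pi^{[k]})$ is an $\varepsilon$-Nash equilibrium for the cost per stage, for all sufficiently large $N$ and all sufficiently large numbers $n\le\infty$ of cycles.
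\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:dec} with period $(r+k)L$. From any initial point, the distances between the mean-field flow over one cycle and the flow of $(\pi,x^*)$ sum to $o(k)$ as $k\to\infty$. The Lipschitz constant in \eqref{eq:lip} does not depend on the period. So, for $N$ large depending on $k$, the exponential cost of every $\sigma$ over $n$ cycles is $e^{n\,o(k)}Z^\sigma_{n(r+k)}[x^*]$. For $\sigma=\pi^{[k]}$, \eqref{eq:cat} bounds this by $e^{n(k\Lambda(x^*)+o(k))}$. For every $\sigma$, it is at least $e^{n(k\Lambda_*(x^*)-o(k))}$. Since $\Lambda(x^*)=\Lambda_*(x^*)$, the gap per stage is $o(1)$ as $k\to\infty$.
\end{proof}

\section{An Example}\label{sec7}

We illustrate the results with a model of insurance against a population-wide crisis. Let $\sS=\sA=\{0,1\}$ and $L=1$, and identify $\mu\in\Delta$ with $x=\mu(1)$. Let $q(1|s,u,x)=f(x)$, where $f:[0,1]\to(0,1)$ is smooth, $f(1-x)=f(x)$, and
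\begin{align*}
&f(x)=0.1\ \text{ on }[0,0.2], &&0.1\le f(x)<x\ \text{ on }(0.2,0.3),\\
&f(x)=4x-0.9\ \text{ on }[0.3,0.4], &&f(x)>0.7\ \text{ on }(0.4,0.5].
\end{align*}
Then $\Phi=f$ for every policy. Let $K$ be the set of points whose orbits remain in $[0.3,0.4]\cup[0.6,0.7]$. It is a repelling Cantor set, on which $|f'|=4$ and $f$ is conjugate to the full shift on two symbols. Every other orbit reaches the stable fixed point $x^*=0.1$. Thus $\cK=\{\{x^*\},K\}$, and Assumption~\ref{as2} holds.

Let $\kappa_0=x^*$ and
\[
m(s,u,x)=pu+M(1-u)g(x),\qquad0<p<M,
\]
where $g:[0,1]\to[0,1]$ is Lipschitz, $g=0$ on $[0,0.2]$, and $g=1$ on $[0.3,1]$. The action $u=1$ buys insurance at the price $p$ against the loss $Mg(x)$. For every finite horizon, the mean-field flow is constantly $x^*$, and the unique mean-field equilibrium behavior is the policy $\pi$ that never insures.

The class $K$ has $2^n$ points of period $n$, each with $j_n=4^n$. Hence $P_{\{x^*\}}=0$ and $P_K=\lambda M-\log2$. Put
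\[
\eta=\log2+V_K/\tau.
\]
If $\lambda M\le\eta$, then $\{x^*\}$ is dominant and $\pi$ is asymptotically Nash. If $\lambda M>\eta$, then $K$ is the only dominant class, and always insuring gives $v(\delta_K)\le\lambda p-\log2<P_K$. So, for every observation kernel, $\pi$ is asymptotically Nash if and only if $\lambda M\le\eta$. When $\lambda M>\log2$, the critical ratio of horizon to population size is $\tau_c=V_K/(\lambda M-\log2)$.

This failure is caused by risk sensitivity. Indeed, apply \eqref{eq:main1} with a risk factor $\lambda'\le(\log2)/M$, so that the limit is zero. By Jensen's inequality, the expected time average of $g(d_t)$ tends to zero. Thus crises have vanishing frequency, and $\pi$ is asymptotically Nash for the risk-neutral average cost.

We can also identify the true equilibria when the observations are uninformative, say $|\sY|=1$. Let $n$ be finite and $\lambda M>\eta$. For a policy $\sigma$, let $a(\sigma)$ be the expected fraction of insured stages, which does not depend on the flow. By Jensen's inequality,
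\[
w_n^{\{x^*\}}(\sigma)\ge\lambda p\,a(\sigma),\qquad w_n^K(\sigma)\ge\lambda p\,a(\sigma)+\lambda M(1-a(\sigma))-\log2+o(1),
\]
with equality for deterministic policies. The function
\[
\chi(a)=\lambda pa+\max\{0,\lambda M(1-a)-\eta\}
\]
has the unique minimizer
\[
a^*=1-\frac{\log2+V_K/\tau}{\lambda M}\in(0,1).
\]
By the minimax theorem, $\Theta_*(\tau)=\chi(a^*)=\lambda pa^*$. Hence $G_n^N(\pi)\to\lambda(M-p)a^*$.

Actions do not affect states in this model, so an agent's cost depends only on its own policy $\sigma$. By Propositions~\ref{prop:dec} and \ref{prop:low}, that cost is at least $\chi(a(\sigma))-o(1)$. Consequently, in \emph{every} sequence of $\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$, periodic or not, each agent's expected insured fraction converges to $a^*>0$. The mean-field equilibrium predicts the fraction $0$.

\section{Conclusion}\label{sec8}

We have studied finite partially observed risk-sensitive mean-field games with positive smooth transitions, over horizons at least proportional to the population size. For periodic policies whose mean-field dynamics satisfies Assumption~\ref{as2}, we have computed the limit of the Nash gap. Such a policy is asymptotically Nash exactly when it is optimal against a mixture of the classes that maximize $P_K-V_K/\tau$. Without that assumption, we have shown that unique ergodicity characterizes the long-run validity of a stationary mean-field equilibrium for all supporting costs. We have not shown that every game has a policy satisfying the condition of Theorem~\ref{thm:nce}. This question, and the extension to general state spaces and to non-periodic population policies, remain open.

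\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:clt} and \ref{lem:ld}}\label{app1}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Consider one period, conditionally on its initial states. Let $\nu_t$ be the empirical measure of the partial trajectories $(s(0),y(0),u(0),\dots,s(t))$, which range over a finite set. Given these trajectories, the agents extend them independently. Hence
\[
\nu_{t+1}=F_t(\nu_t,\pi^N)+N^{-1/2}\eta_t,
\]
where $F_t$ is $C^1$ and $\sqrt N\eta_t$ is a sum of $N$ conditionally independent, centered, bounded vectors. The conditional covariance of $\eta_t$ is a continuous function of $(\nu_t,\pi^N)$. Without the noise, the state marginals of this recursion are $\varphi_t^N(X_0)$. Thus $\zeta_0\le C\sum_{t<L}|\eta_t|$, and Hoeffding's inequality gives (a).

Suppose that $X_0\to x$. By induction, each $\nu_t$ converges in probability to a deterministic limit. The Lindeberg theorem, applied conditionally at each stage, shows that $(\eta_0,\dots,\eta_{L-1})$ converges in law to a family of independent centered Gaussian vectors. By Taylor's formula, $\sqrt N(X_1-\Phi_NX_0)$ converges to a sum of bounded linear images of these vectors. The last summand is the limit of the $s(L)$-marginal of $\eta_{L-1}$.

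To bound the covariance of that marginal from below, condition further on the last actions. The covariance is then seen to be at least an average of matrices $\operatorname{diag}(p)-pp^\top$ with $p(s)\ge q_{\min}$. For $e\in\sT$, the variance of $e(s)$ under such a $p$ is at least $q_{\min}|e|^2$. This gives the covariance bounds. Finally, $\sqrt N(\Phi_Nz^N-\Phi_Nx^N)\to D\Phi(x)e_0$, which proves (b) for $b=1$. As this holds for every convergent sequence of initial conditions, the Markov property extends it to all $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
We use the method of types \cite[Section 2.1]{DeZe98}. For a state path $\omega\in\sS^{L+1}$, the conditional probability $Q_\nu(\omega|\omega_0)$ is at least $q_{\min}^L$ and is continuous in $\nu$ and in the policy. Writing $\operatorname{Ent}$ for Shannon entropy, we have
\[
H(\nu|Q_\nu)=\operatorname{Ent}(\nu^0)-\operatorname{Ent}(\nu)-\sum_\omega\nu(\omega)\log Q_\nu(\omega|\omega_0).
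\]
This function is uniformly continuous in $\nu$, and it changes by $o(1)$ when $\pi$ is replaced by $\pi^N$.

Prescribe state paths $\omega^1,\dots,\omega^N$ with empirical measure $\nu$. They determine the mean-field terms, so the sum over observations and actions factorizes over the agents. Given the initial states, these paths therefore have probability $\prod_iQ_\nu(\omega^i|\omega_0^i)$, computed with $\pi^N$. By Stirling's formula, the empirical measure $\nu$ then has conditional probability $e^{-NH(\nu|Q_\nu)+o(N)}$. There are only polynomially many empirical measures, which gives the upper bound on $\Pb_x(X_1=y)$.

Next, let $\nu$ have end marginals $(x,y)$. By changing the initial or final coordinates of some of its mass, we can give it any other end marginals $(x',y')$ while moving it by at most $C(|x-x'|+|y-y'|)$. This proves that $I$ is continuous. If $x,y\in\Delta_N$, round $\nu$ to an empirical measure and then correct the end states of at most $C$ agents. This produces an empirical measure within $C/N$ of $\nu$ with end marginals exactly $(x,y)$, and proves the lower bound.

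If $\nu=Q_\nu$, then $\nu^t=\varphi_t(\nu^0)$ by induction on $t$. Conversely, the mean-field path law started from $x$ satisfies $\nu=Q_\nu$. This identifies the zeros of $I$. The formula for $X_0$ is Stirling's formula for the multinomial distribution.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyp}}\label{app2}

We first construct a splitting along each forward orbit. Let $x\in\sR$, $x_k=\Phi^kx$, and $\sU_k=D\Phi^k(x)\,\sE(x)^\perp$. Since $B_k(x)$ is invertible, $\sT=\sE(x_k)\oplus\sU_k$. For $e\perp\sE(x)$, write $D\Phi^k(x)e=a_k+b_k$ with $a_k\in\sE(x_k)$ and $b_k\perp\sE(x_k)$. Assumption~\ref{as2}(a) gives $|b_i|\le C\theta^{k-i}|b_k|$ for $i\le k$. Also, $a_0=0$ and $|a_{i+1}-D\Phi(x_i)a_i|\le C|b_i|$. Hence
\[
|a_k|\le C\sum_{i<k}\theta^{k-i}|b_i|\le C|b_k|.
\]
So the norm on $\sU_k$ is uniformly equivalent to the quotient norm, and the projections of the splitting are uniformly bounded. The linearized dynamics contracts $\sE(x_k)$ forward in time and $\sU_k$ backward in time, both at rate $\theta$.

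(a) The differences $e_k=z_k-z_k'$ satisfy $e_{k+1}=D\Phi(x_k)e_k+g_k$ with
\[
|g_k|\le|z_{k+1}-\Psi z_k|+\eta|e_k|.
\]
Here $\eta$ is as small as we wish if $\varepsilon_0$ is small and $N$ is large. Solve for the $\sE$-component forward from time $0$ and for the $\sU$-component backward from time $n$. This gives
\[
|e_k|\le C\Bigl(\theta^k|e_0|+\theta^{n-k}|e_n|+\sum_{i<n}\theta^{|k-i|}|g_i|\Bigr).
\]
Summing over $k$ and absorbing the term $C\eta\sum_k|e_k|$ proves the inequality. For two periodic orbits, $(e_k)$ is both periodic and summable, so it vanishes.

(b) On $n$-periodic sequences in $\sT$, define $(\mathcal Le)_k=e_{k+1}-D\Phi(z_k)e_k$. We claim that there is $C_1$ such that $\|e\|_\infty\le C_1\|\mathcal Le\|_\infty$ for all closed $\gamma$-chains in $K$, once $\gamma$ is small. Suppose not. Take counterexamples with $\gamma\to0$ and $\|\mathcal Le\|_\infty\to0$, shifted so that $|e_0|=\|e\|_\infty=1$. A diagonal limit gives a two-sided orbit $(z_k)$ in $K$ and a bounded solution of $e_{k+1}=D\Phi(z_k)e_k$, $k\in\mathbb Z$, with $|e_0|=1$. Expansion on the quotients forces $e_k\in\sE(z_k)$ for all $k$. But then $|e_0|\le C\theta^k|e_{-k}|\to0$, a contradiction. This proves the claim, and $\mathcal L$ is invertible because it acts on a finite-dimensional space.

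The sequence $(z_k+e_k)$ is an orbit of $\Psi$ exactly when $e$ is a fixed point of
\[
e\longmapsto\mathcal L^{-1}\bigl(\Psi(z_k+e_k)-D\Phi(z_k)e_k-z_{k+1}\bigr)_k.
\]
This map is defined near $0$ because $\sR\subset\Phi(\Delta)$ lies in the relative interior of $\Delta$. Its value at $0$ has norm at most $2C_1\gamma$. For small $\gamma$, it is $\frac12$-Lipschitz on the ball of radius $4C_1\gamma$, so it has a fixed point there. If $\Psi=\Phi$, the resulting periodic orbit lies in $\sR$ and is close to $K$, so it lies in $K$.

(c) Take $\gamma$ from (b) with $\varepsilon=\varepsilon_0/4$, and let $\ell_0\ge\ell_\gamma$. If $\gamma_0$ is small, the nearest points of $K$ to $z_0,\dots,z_{n-\ell_0}$ form a $\gamma$-chain within $\varepsilon_0/4$ of the original one. Close it by a $\gamma$-chain in $K$ of length $\ell_0$ and apply (b).

(d) The subspace $\sE(x)$ is invariant under $D\Phi^n(x)$. Therefore
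\[
|\det(\mathrm{Id}-D\Phi^n(x))|=j_n(x)\,\bigl|\det(\mathrm{Id}-D\Phi^n(x)|_{\sE(x)})\bigr|\,\bigl|\det(\mathrm{Id}-B_n(x)^{-1})\bigr|.
\]
The last two factors are $1+O(\theta^n)$. It suffices to take $\ell_0$ large.\qed

\subsection{Proof of Proposition~\ref{prop:tube}}\label{app3}

\emph{Step 1: the Gaussian system.} Let $x\in\sR$ and $b\ge1$, and put $M_k=D\Phi^{b-k}(\Phi^kx)$. The vector $e_b$ in \eqref{eq:gauss} has mean $M_1D\Phi(x)e_0$ and covariance $\Gamma\asymp\sum_{k=1}^bM_kM_k^\top$. Use the splitting of Appendix~\ref{app2}, identifying each $\sU_k$ with the corresponding quotient. These changes of coordinates and their inverses are uniformly bounded. In the new coordinates,
\[
M_k=\operatorname{diag}\bigl(A_k,\ B_bB_k^{-1}\bigr),\qquad\|A_k\|\le C\theta^{b-k},\quad A_b=\mathrm{Id},
\]
where $B_k=B_k(x)$. We have $\sum_kA_kA_k^\top\asymp\mathrm{Id}$ and $\sum_kB_k^{-1}(B_k^{-1})^\top\asymp\mathrm{Id}$. Indeed, the upper bounds are geometric series, and the lower bounds come from the terms $k=b$ and $k=1$, respectively. Hence $\det\Gamma\asymp j_b(x)^2$, and the density of $e_b$ is at most $C/j_b(x)$.

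Moreover, $\Gamma\ge c\,\mathrm{Id}$ and $\Gamma\ge cM_1M_1^\top$. So $\Gamma^{-1/2}(e-M_1D\Phi(x)e_0)$ is uniformly bounded for $|e|,|e_0|\le1$. Thus, when $|e_0|\le1$, the density of $e_b$ is at least $c/j_b(x)$ on the unit ball. None of these constants depends on $b$.

\smallskip
\emph{Step 2: one window.} Let $x$ be periodic, and put $x_k=\Phi^kx$ and $x_k^N=\Phi_N^kx^N$. Fix $b$ and $r\ge1$. We claim that the following bounds hold for large $N$, uniformly in $x$, $k$, and $z$. If $|z-x_k^N|\le rN^{-1/2}$, then
\begin{equation}\label{eq:w1}
\Pb_z\bigl(|X_b-x_{k+b}^N|\le rN^{-1/2}\bigr)\le Cr^{|\sS|}/j_b(x_k).
\end{equation}
If $|z-x_k^N|\le N^{-1/2}$, then
\begin{equation}\label{eq:w2}
\Pb_z\Bigl(|X_b-x_{k+b}^N|<N^{-1/2},\ \max_{i\le b}|X_i-x_{k+i}|\le\varepsilon\Bigr)\ge c/j_b(x_k).
\end{equation}
Here $C$ and $c$ do not depend on $b$, $r$, or $\varepsilon$. Indeed, from any sequence of counterexamples we can extract a subsequence along which $x_k$ and $\sqrt N(z-x_k^N)$ converge. Lemma~\ref{lem:clt}(b), Step~1, and the continuity of $j_b$ then give a contradiction. The constraint on the maximum in \eqref{eq:w2} has probability tending to one.

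Applying \eqref{eq:w2} to $\lceil n/b\rceil$ consecutive windows gives the lower bound $c^{n/b+1}e^{-Cb}/j_n(x)$. For large $b$, this proves part (b).

\smallskip
\emph{Step 3: the upper bound.} Let $D$ be the event in part (a), and let $C_0=\max_\sR|\log j_1|$. By Lemma~\ref{lem:clt}(a), there is $C_1$ such that
\[
\Pb_z\Bigl(\sum_{k<n}\zeta_k>C_1n\Bigr)\le e^{-C_0n}\le1/j_n(x).
\]
On the rest of $D$, Lemma~\ref{lem:hyp}(a) with $\Psi=\Phi_N$ gives
\[
\sum_{k\le n}\sqrt N\,|X_k-x_k^N|\le C_2(\sqrt N+n).
\]
Call a time $k$ \emph{bad} if $|X_k-x_k^N|>rN^{-1/2}$. There are at most $\beta=C_2(\sqrt N+n)/r$ bad times. Call a window $[k,k+b]\subset[0,n]$ \emph{good} if neither of its endpoints is bad. At most $2\beta$ windows are not good. Hence, for some residue class of $k$ modulo $b$, at most $2\beta/b$ windows of that class are not good. The good windows of this class do not overlap, and they cover all but $2b+2\beta$ of the $n$ steps.

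There are at most $b\,2^{n/b}$ choices of the residue class and of its set of good windows. For each choice, apply \eqref{eq:w1} and the Markov property to these windows. We obtain
\[
\Pb_z(D)\le\frac1{j_n(x)}\Bigl[1+b\,\bigl(2Cr^{|\sS|}\bigr)^{n/b}e^{2C_0(b+\beta)}\Bigr].
\]
First choose $r$ so that $2C_0C_2/r\le\delta/2$. Then choose $b$ so that $b^{-1}\log(2Cr^{|\sS|})\le\delta/2$. The bracket is now at most $e^{\delta n+C_\delta\sqrt N}$, which proves part (a).\qed

\begin{thebibliography}{99}

\bibitem{AnKaSa23} B. Anahtarc{\i}, C. D. Kar{\i}ks{\i}z, N. Saldi: Learning mean-field games with discounted and average costs. J. Mach. Learn. Res. 24(17), 1--59 (2023).

\bibitem{AoHi94} N. Aoki, K. Hiraide: Topological Theory of Dynamical Systems. North-Holland (1994).

\bibitem{AuMa95} R. J. Aumann, M. Maschler: Repeated Games with Incomplete Information. MIT Press (1995).

\bibitem{Bla56} D. Blackwell: An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1--8 (1956).

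\bibitem{Bow75} R. Bowen: Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms. Lecture Notes in Math. 470, Springer (1975).

\bibitem{BoRu75} R. Bowen, D. Ruelle: The ergodic theory of Axiom A flows. Invent. Math. 29, 181--202 (1975).

\bibitem{CaRa20} P. Cardaliaguet, C. Rainer: An example of multiple mean field limits in ergodic differential games. NoDEA Nonlinear Differential Equations Appl. 27 (2020).

\bibitem{ChHu26} T. Chen, M. Huang: Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313 (2026).

\bibitem{Con78} C. Conley: Isolated Invariant Sets and the Morse Index. CBMS Regional Conference Series 38, Amer. Math. Soc. (1978).

\bibitem{DeLa26} F. Delarue, P. Lavigne: Robust mean-field games under entropy-based uncertainty. arXiv:2603.18628 (2026).

\bibitem{DeZe98} A. Dembo, O. Zeitouni: Large Deviations Techniques and Applications, 2nd ed. Springer (1998).

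\bibitem{FrWe12} M. I. Freidlin, A. D. Wentzell: Random Perturbations of Dynamical Systems, 3rd ed. Springer (2012).

\bibitem{FuLePe98} D. Fudenberg, D. K. Levine, W. Pesendorfer: When are nonanonymous players negligible? J. Econom. Theory 79, 46--71 (1998).

\bibitem{HoMa72} R. A. Howard, J. E. Matheson: Risk-sensitive Markov decision processes. Management Sci. 18, 356--369 (1972).

\bibitem{HuMaCa06} M. Huang, R. P. Malham\'e, P. E. Caines: Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. Commun. Inf. Syst. 6, 221--252 (2006).

\bibitem{Kif90} Y. Kifer: Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states. Israel J. Math. 70, 1--47 (1990).

\bibitem{LaLi07} J.-M. Lasry, P.-L. Lions: Mean field games. Jpn. J. Math. 2, 229--260 (2007).

\bibitem{MoBa17} J. Moon, T. Ba\c{s}ar: Linear quadratic risk-sensitive and robust mean field games. IEEE Trans. Automat. Control 62, 1062--1077 (2017).

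\bibitem{Sal20} N. Saldi: Discrete-time average-cost mean-field games on Polish spaces. Turkish J. Math. 44, 463--480 (2020).

\bibitem{SaBaRa20} N. Saldi, T. Ba\c{s}ar, M. Raginsky: Approximate Markov-Nash equilibria for discrete-time risk-sensitive mean-field games. Math. Oper. Res. 45, 1596--1620 (2020).

\bibitem{SaBaRa23} N. Saldi, T. Ba\c{s}ar, M. Raginsky: Partially observed discrete-time risk-sensitive mean field games. Dyn. Games Appl. 13, 929--960 (2023); arXiv:2003.11987.

\bibitem{TaZh26} L. Tangpi, K. Zhang: The convergence problem for ergodic mean field games. arXiv:2612.23040 (2026).

\bibitem{TeZhBa14} H. Tembine, Q. Zhu, T. Ba\c{s}ar: Risk-sensitive mean-field games. IEEE Trans. Automat. Control 59, 835--850 (2014).

\bibitem{Wan26} Y. Wang: Stationary robust mean-field games under model mismatches. arXiv:2606.22579 (2026).

\end{thebibliography}

\end{document}
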